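# One Generator for Every Target: Adversarial Example Games with an Unknown Hypothesis Class

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversarial example game produces a query-free attack once the attacker specifies the target's hypothesis class and, through a regularization weight, its clean accuracy. We ask how much this knowledge is worth. For any nested sequence of classes, of any length, we prove that one generator achieves against every class at least a third of the error rate that a tuned generator can guarantee against three-member majority votes from that class. For votes of odd size $k$ the fraction is $(k-1)/(2k)$, and for classes closed under voting it is $1/2$. When the clean accuracy is unknown instead, and the class is closed under ensembling, one generator attains $2/3$ of the entire accuracy–robustness trade-off curve. Each of these constants is optimal. No constant is possible for linear classifiers without voting, or when error rate is replaced by cross entropy.

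## 1 Introduction

A NoBox adversary must fool a classifier that it can neither inspect nor query. Bose et al. [1] model this task as an *adversarial example game* (AEG) between a generator and a classifier from a class $\mathcal F$. The equilibrium generator has the best possible worst-case guarantee over $\mathcal F$.

This guarantee depends on prior knowledge. The attacker is told $\mathcal F$, and Figure 1 of [1] shows that the optimal attack changes along three nested polynomial classes. The attacker also chooses a weight $\lambda$ that expresses how accurate the target is on clean data. Yet an adversary with no access to the target will rarely know its size or its accuracy. Underestimating the class leaves no guarantee. Overestimating it leaves only the guarantee for the most robust candidate, which may be close to zero when the actual target is fragile.

*Can a single generator be nearly as good, against every target, as a generator tuned with this knowledge?*

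**Contributions.** We answer this question with exact worst-case constants. They do not depend on the data, the threat model, the number of labels or the number of nested classes.

- **Unknown capacity** costs a factor $2k/(k-1)$ relative to attacks tuned to $k$-member votes, and a factor $2$ for classes closed under voting (Propositions 1 and 2). In particular, one generator attacks every binary ReLU classifier with $s$ units at a third of the optimal rate for $3s+4$ units, for all $s$ at once.
- **Unknown accuracy** costs a factor $3/2$ for classes closed under ensembling, including the infinite-capacity class. A version with finite ensembles holds for every class (Proposition 4).
- **Voting and the choice of loss both matter.** For $m$ nested linear classes the cost can be arbitrarily close to $m$. The same holds for the $\mathcal F$-entropy of [1], even when the classes are closed under ensembling (Proposition 5).

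## 2 Background and Preliminaries

Let $\mathcal X$ be a finite input space, such as the set of digital images of a given size, and let $\mathcal Y$ be a finite label set. Proposition 3 treats general input spaces. Target examples $(x,y)$ are drawn from $\mathcal D$, and $B(x)=\{u:d(x,u)\le\epsilon\}$ is the set of allowed perturbations of $x$.

**Attacks and optimality.** A generator $g$ maps $(x,y)$ and a latent variable $z$ into $B(x)$. As in [1], it may realize any conditional distribution on $B(x)$, so generators form a compact convex polytope. For a classifier $f:\mathcal X\to\mathcal Y$, let
$$\operatorname{err}(f,g)=\Pr[f(g(x,y,z))\ne y].$$
The *NoBox value* and the *whitebox value* of a nonempty class are
$$V(\mathcal F)=\max_g\min_{f\in\mathcal F}\operatorname{err}(f,g)\ \le\ W(\mathcal F)=\min_{f\in\mathcal F}\max_g\operatorname{err}(f,g).$$
Both are nonincreasing as $\mathcal F$ grows.

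### 2.1 NoBox Attacks with an Unknown Class

We use the following objects.

- **A family $\mathfrak F$ of candidate classes.** It is a *chain* if it is totally ordered by inclusion. Any real-valued measure of complexity defines a chain.
- **Majority votes $\operatorname{Maj}_k\mathcal F$**, for odd $k$. Given $f_1,\dots,f_k\in\mathcal F$, possibly repeated, the vote outputs the label chosen by more than half of them. If there is no such label, it follows $f_1$.
- **Ensembles $\operatorname{Ens}_k\mathcal F$.** These are all classifiers $\phi(f_1,\dots,f_k)$ with $f_i\in\mathcal F$ and $\phi:\mathcal Y^k\to\mathcal Y$.

Thus $\mathcal F\subseteq\operatorname{Maj}_k\mathcal F\subseteq\operatorname{Ens}_k\mathcal F$. A class is *closed under voting* if $\operatorname{Maj}_k\mathcal F=\mathcal F$ for all odd $k$, and *closed under ensembling* if $\operatorname{Ens}_k\mathcal F=\mathcal F$ for all $k$. The class of all functions of a fixed feature map has both properties.

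**Definition 1.** A generator $g$ is *$\rho$-competitive on $\mathfrak F$ with benchmark $U$* if $\operatorname{err}(f,g)\ge\rho\,U(\mathcal F)$ for every $\mathcal F\in\mathfrak F$ and every $f\in\mathcal F$.

## 3 Adversarial Example Games with a Handicap

**Framework.** Let $\mathcal H$ be the set of all possible targets, and let $b(f)$ be the error rate we hope to force on $f$. We consider the game
$$\max_g\min_{f\in\mathcal H}\ \operatorname{err}(f,g)-b(f).\tag{1}$$
The handicap $b$ rewards the classifier player for choosing a weak model, so the generator cannot attend only to the most robust ones. For a distribution $\mu$ on classifiers, write
$$L_\mu(x,y)=\max_{u\in B(x)}\Pr_{f\sim\mu}[f(u)\ne y].$$

**Lemma 1.** *We have $V(\mathcal F)=\min_\mu\mathbb E_{\mathcal D}L_\mu$, where $\mu$ ranges over distributions on $\mathcal F$. If $\mathbb E_\mu b(f)\le\mathbb E_{\mathcal D}L_\mu$ for every $\mu$ on $\mathcal H$, then some generator satisfies $\operatorname{err}(f,g)\ge b(f)$ for all $f\in\mathcal H$.*

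*Proof.* The best response to $\mu$ has expected error $\mathbb E_{\mathcal D}L_\mu$. Apply von Neumann's minimax theorem to the game defining $V$ and to (1). ∎

**Connection with mixtures of attacks.** The obvious strategy is to guess the class. Suppose $\mathcal F_1\subset\dots\subset\mathcal F_m$ have NoBox values $v_1\ge\dots\ge v_m>0$, and set $v_{m+1}=0$. Play the optimal generator for $\mathcal F_j$ with probability $\rho(1-v_{j+1}/v_j)$, where $\rho$ normalizes these weights. By telescoping, this guarantees $\rho v_j$ against $\mathcal F_j$, and
$$1/\rho\le\min\{m,\ 1+\ln(v_1/v_m)\}.\tag{2}$$
Our aim is to remove the dependence on both $m$ and $v_1/v_m$.

**Regularizing the game.** Let $R(f)$ be the error of $f$ on a clean reference distribution $\mathcal D_{\rm ref}$. With the 0–1 loss, the regularized game of [1] has value
$$V_\lambda(\mathcal F)=\max_g\min_{f\in\mathcal F}\ \operatorname{err}(f,g)+\lambda R(f).$$
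Its solution forces error at least $V_\lambda(\mathcal F)-\lambda\alpha$ on every target with $R(f)\le\alpha$. An attacker who knows $\alpha\ge\min_{\mathcal F}R$ can tune $\lambda$ and guarantee
$$T_{\mathcal F}(\alpha):=\max_{\lambda\ge0}\{V_\lambda(\mathcal F)-\lambda\alpha\}=\min\{\mathbb E_{\mathcal D}L_\mu:\ \mu\text{ on }\mathcal F,\ \mathbb E_\mu R(f)\le\alpha\}.\tag{3}$$
The equality is linear programming duality. Its right side is the accuracy–robustness trade-off curve for randomized classifiers from $\mathcal F$. This curve is convex, nonincreasing and piecewise linear, with values in $[0,1]$.

## 4 Theoretical Results

Our first result bounds the price of not knowing the class. Complete proofs of all propositions are in Appendix A.

**Proposition 1.** *Let $\mathfrak F$ be a union of $w$ chains.*

*(a) For every odd $k\ge3$, some generator is $\frac{k-1}{2kw}$-competitive on $\mathfrak F$ with benchmark $V(\operatorname{Maj}_k\mathcal F)$.*

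*(b) If every class in $\mathfrak F$ is closed under voting, some generator is $\frac1{2w}$-competitive on $\mathfrak F$ with benchmark $W(\mathcal F)$.*

*Proof sketch.* Sort a mixed strategy $\mu$ from the smallest class to the largest. A classifier drawn from the first $\tau$ fraction of $\mu$ errs at any allowed perturbation with probability at most $L_\mu/\tau$. Integrating this bound over $\tau$ produces a logarithm, as in (2). A majority of three such draws errs with probability $O((L_\mu/\tau)^2)$, and the integral becomes $O(L_\mu)$. Lemma 1 then applies.

The benchmark in (b) is the whitebox value. For a chain, a single factor of $2$ therefore pays both for having no access to the target and for not knowing its class.

The constants are exact, even for weaker benchmarks.

**Proposition 2.** *Fix $w\ge1$ and an odd $k\ge3$. In each case below there is a binary problem with an $\ell_\infty$ budget, and a union of $w$ chains, on which no generator is $\rho$-competitive:*

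*(a) $\rho>\frac{k-1}{2kw}$, with benchmark $V(\operatorname{Ens}_k\mathcal F)$;*

*(b) $\rho>\frac1{2w}$, with benchmark $V(\mathcal F)$ and all classes closed under ensembling.*

### 4.1 A simple setup: ReLU networks of unknown size

Let $\mathcal N_s$ consist of the binary classifiers obtained by thresholding a feedforward ReLU network with at most $s$ hidden units, with skip connections allowed. The majority of three such classifiers thresholds the median of their logits. The median takes four min or max operations, each using one unit, so $\operatorname{Maj}_3\mathcal N_s\subseteq\mathcal N_{3s+4}$. Proposition 1 gives one generator with
$$\operatorname{err}(f,g)\ \ge\ \tfrac13\,V(\mathcal N_{3s+4})\qquad\text{for every }s\text{ and every }f\in\mathcal N_s.$$

In practice, the generators available for each size are trained networks and need not be optimal. They can be merged by a categorical latent variable that selects among their outputs.

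**Proposition 3.** *Let $\mathcal X$ be any measurable space, let $\mathcal F_1\subset\dots\subset\mathcal F_m$ be classes of measurable classifiers, and let $g_1,\dots,g_m$ be any generators. Fix an odd $k\ge3$. There is a generator $g$ that draws one candidate from each $g_j$, outputs one of them, and satisfies*
$$\operatorname{err}(f,g)\ \ge\ \frac{k-1}{2k}\inf_{h\in\operatorname{Maj}_k\mathcal F_j}\operatorname{err}(h,g_j)\qquad\text{for all }j\text{ and all }f\in\mathcal F_j.$$

Unlike the mixture in (2), the selection depends on the example and on the candidates.

### 4.2 Targets of unknown accuracy

The sets $\{f:R(f)\le\alpha\}$ form a chain, but voting can increase the clean error. A different construction loses nothing in clean error and gives a better constant.

**Proposition 4.** *For every class $\mathcal F$, every $\mathcal D_{\rm ref}$ and every even $k\ge2$, some generator satisfies*
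$$\operatorname{err}(f,g)\ \ge\ \tfrac23\,T_{\operatorname{Ens}_k\mathcal F}(R(f))-\tfrac1{\sqrt k}\qquad\text{for all }f\in\mathcal F.$$
*If $\mathcal F$ is closed under ensembling, some generator satisfies*
$$\operatorname{err}(f,g)\ \ge\ \tfrac23\,T_{\mathcal F}(R(f))\qquad\text{for all }f\in\mathcal F.$$
*The constant $2/3$ is optimal, even for all binary classifiers on four points of the real line with $\mathcal D_{\rm ref}=\mathcal D$.*

*Proof sketch.* Draw $k$ voters, one from each accuracy quantile of $\mu$. The $j$-th ensemble may deviate from the Bayes rule given the votes only toward a label that fewer than $j$ voters reject. The first $j$ ensembles then have total clean error at most that of the first $j$ voters. Their average robust error, over all $k$ ensembles, is about $\frac32\mathbb E L_\mu$ at most. Convexity of $T$ combines these two facts.

Thus one fixed adversarial test distribution witnesses the whole trade-off curve within a factor $3/2$, with no choice of $\lambda$.

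### 4.3 Linear classes and the $\mathcal F$-entropy

The minimax theorem of [1] covers linear classifiers with fixed features under cross entropy. There the generator maximizes the *$\mathcal F$-entropy*, the infimum over $\mathcal F$ of the cross entropy on attacked data. For any nonnegative loss, the uniform mixture of $m$ tuned generators secures a fraction $1/m$ of each value. In these settings nothing better holds in general.

**Proposition 5.** *Fix $m\ge1$ and $\delta>0$. Each statement below holds for some binary problem with an $\ell_\infty$ budget and some chain of $m$ linear classes with fixed features.*

*(a) No generator is $(1/m+\delta)$-competitive with benchmark $V(\mathcal F)$.*

*(b) No generator attains a fraction $1/m+\delta$ of the maximal $\mathcal F$-entropy for every class, although each class is closed under arbitrary functions of its members' logits.*

A single adversarial distribution can therefore be nearly optimal in error rate for a whole hierarchy, while no distribution is nearly optimal in $\mathcal F$-entropy for that hierarchy.

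## 5 Related Work

Perdomo and Singer [2], Bose et al. [1] and Meunier et al. [3] obtain optimal randomized attacks against one given set of classifiers. Optimal transport describes such attacks at infinite capacity [4, 5], and Wang and Farnia [6] study generalization in the AEG. Gnecco Heredia et al. [7] compare randomized ensembles with deterministic votes obtained by thresholding them, an operation that we also use. These works fix the target class. For an unknown class, we know of no earlier guarantee beyond the elementary bound (2).

Combining minimax duality with majority votes goes back at least to Lipton and Young [8] and to Nisan's proof of the hard-core lemma [9]. For a single class, our proof of Proposition 1(b) is that argument. The closest result is due to Ben-David and Blais [10], who obtain one hard input distribution for all bias levels. Their benchmark is extrapolated from a single bounded-error complexity, and they show that matching the true optimum at every bias is impossible. We measure error probability instead of bias, and compete with a separate optimum at every level, with exact constants. Gopalan, Prabhakaran and Tankala [11] study another form of simultaneous hardness, across learning tasks.

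Seeking one solution for every value of an unknown parameter is familiar from robust matchings [12, 13]. A majority of three also removes a logarithm in PAC learning [14].

## 6 Conclusion

For nested classes closed under ensembling, knowing the target's capacity is worth a factor $2$ to a NoBox attacker in the worst case. Within one such class, knowing its accuracy is worth a factor $3/2$. Uncertainty among incomparable architectures is more costly, since the factor grows linearly with the number of chains.

These are existence results, and we make no claim that gradient methods solve (1). We also leave open whether the term $1/\sqrt k$ in Proposition 4 is optimal.

## Broader Impact

Our results suggest that hiding a model's size or accuracy gives limited protection beyond the robustness attainable by slightly larger models. They also support the use of fixed adversarial test sets across model scales. The same generators could be misused, although we give no efficient way to find them.

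## References

[1] A. J. Bose, G. Gidel, H. Berard, A. Cianflone, P. Vincent, S. Lacoste-Julien, W. L. Hamilton. Adversarial example games. NeurIPS, 2020.

[2] J. C. Perdomo, Y. Singer. Robust attacks against multiple classifiers. arXiv:1906.02816.

[3] L. Meunier, M. Scetbon, R. Pinot, J. Atif, Y. Chevaleyre. Mixed Nash equilibria in the adversarial examples game. arXiv:2102.06905.

[4] A. N. Bhagoji, D. Cullina, P. Mittal. Lower bounds on adversarial robustness from optimal transport. arXiv:1909.12272.

[5] N. García Trillos, M. Jacobs, J. Kim. The multimarginal optimal transport formulation of adversarial multiclass classification. arXiv:2204.12676.

[6] Y. Wang, F. Farnia. On the role of generalization in transferability of adversarial examples. arXiv:2206.09238.

[7] L. Gnecco Heredia, M. S. Pydi, L. Meunier, B. Negrevergne, Y. Chevaleyre. On the role of randomization in adversarially robust classification. NeurIPS, 2023.

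[8] R. Lipton, N. E. Young. Simple strategies for large zero-sum games with applications to complexity theory. STOC, 1994.

[9] R. Impagliazzo. Hard-core distributions for somewhat hard problems. FOCS, 1995.

[10] S. Ben-David, E. Blais. A new minimax theorem for randomized algorithms. arXiv:2002.10802.

[11] P. Gopalan, M. Prabhakaran, P. Tankala. Universal hardness from masking channels. arXiv:2611.05296.

[12] R. Hassin, S. Rubinstein. Robust matchings. SIAM J. Discrete Math., 2002.

[13] J. Matuschke, M. Skutella, J. A. Soto. Robust randomized matchings. SODA, 2015.

[14] I. Aden-Ali, M. M. Høgsgaard, K. G. Larsen, N. Zhivotovskiy. Majority-of-three: the simplest optimal learner? COLT, 2024.

## A Proofs

For $k=2r+1\ge3$ and $p\ge0$, let $\Phi(p)=\Pr[\operatorname{Bin}(k,\min\{p,1\})\ge r+1]$. Then $\Phi(p)=\Pr[Z\le p]$, where $Z\sim\operatorname{Beta}(r+1,r+1)$ is the median of $k$ independent uniform variables. Hence, for every $s\ge0$,
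$$\int_0^\infty\Phi(s/\tau)\,d\tau=s\,\mathbb E[1/Z]=C_k\,s,\qquad C_k:=\frac{2r+1}{r}=\frac{2k}{k-1}.\tag{4}$$

Several examples below are given as finite graphs, with $B(x)$ consisting of $x$ and its neighbors. Each is an $\ell_\infty$ problem with $\epsilon=1$. To see this, give adjacent vertices distance $1$ and other distinct vertices distance $2$. The map $x\mapsto(d(x,v))_v$ is then an isometry into $\ell_\infty$.

### A.1 Proof of Proposition 1

It suffices to treat one chain, because the uniform mixture of $w$ generators loses at most a factor $w$. Let $\mathcal H$ be the union of the chain, and let $\mathcal F(f)$ be the smallest class containing $f$. Both benchmarks are nonincreasing along the chain, so it suffices to prove the bound for $f$ with the class $\mathcal F(f)$.

Fix $\mu$ on $\mathcal H$. Choose a step function $t\mapsto f_t$ on $(0,1]$ that has law $\mu$ under Lebesgue measure and for which $\mathcal F(f_t)$ is nondecreasing in $t$. For $\tau\in(0,1]$, let $h_\tau$ be the majority vote of $f_{t_1},\dots,f_{t_k}$, where the $t_i$ are independent and uniform on $(0,\tau]$. Then $h_\tau\in\operatorname{Maj}_k\mathcal F(f_\tau)$.

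Fix $(x,y)$ and $u\in B(x)$. The set $\{t:f_t(u)\ne y\}$ has measure at most $L_\mu(x,y)$. The voters therefore err independently, each with probability at most $L_\mu(x,y)/\tau$. The vote can be wrong only if at least $r+1$ voters are wrong, so
$$\Pr[h_\tau(u)\ne y]\le\Phi(L_\mu(x,y)/\tau).\tag{5}$$

**(a)** Apply the first part of Lemma 1 to the law of $h_\tau$. This gives $V(\operatorname{Maj}_k\mathcal F(f_\tau))\le\mathbb E_{\mathcal D}\Phi(L_\mu/\tau)$. Integrating over $\tau$ and using (4),
$$\mathbb E_{f\sim\mu}V(\operatorname{Maj}_k\mathcal F(f))\le C_k\,\mathbb E_{\mathcal D}L_\mu.$$
Now apply the second part of Lemma 1 with $b(f)=V(\operatorname{Maj}_k\mathcal F(f))/C_k$.

**(b)** Fix $\tau$ and let $k\to\infty$. The right side of (5) tends to zero for each of the finitely many triples $(x,y,u)$ with $L_\mu(x,y)<\tau/2$. For large $k$, some realization of $h_\tau$ is therefore correct on all of them. It belongs to $\mathcal F(f_\tau)$, so
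$$W(\mathcal F(f_\tau))\le\Pr_{\mathcal D}[L_\mu\ge\tau/2].$$
Integrating gives $\mathbb E_\mu W(\mathcal F(f))\le2\,\mathbb E_{\mathcal D}L_\mu$. Apply Lemma 1 with $b(f)=W(\mathcal F(f))/2$. ∎

### A.2 Proof of Proposition 2

**Construction.** Let $N\ge2$ and $n=N^2$. The graph has vertices $x_{y,a}$ and $u_{y,c,E}$, where $y\in\{\pm1\}$, $0\le a\le N$, $c\in[w]$ and $E\subseteq[n]$. Join $x_{y,a}$ to $u_{y,c,E}$ whenever $|E|\le a$.

A target example is $(x_{y,A},y)$. Here $y$ is uniform and $A$ is independent of $y$, with $\Pr[A=0]=1/2$ and $\Pr[A=a]=1/(2N)$ for $1\le a\le N$.

For $c\in[w]$ and $i\in[n]$, let $f_{c,i}$ output $-y$ at $u_{y,c,E}$ when $i\in E$. At every other vertex it outputs the first subscript of that vertex. The classes $\mathcal F_{c,j}=\{f_{c,1},\dots,f_{c,j}\}$ form $w$ chains. At any vertex reachable from $x_{y,a}$, at most $a$ of the $wn$ classifiers are wrong. Hence every generator satisfies
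$$\sum_{c,j}\operatorname{err}(f_{c,j},g)\le\mathbb EA=\frac{N+1}4.\tag{6}$$

**The tuned attacks.** Against $\mathcal F_{c,j}$, output $u_{y,c,E}$, where $E$ is a uniform subset of $[j]$ of size $A'=\min\{A,j\}$. Fix $m\le j$ distinct members of $\mathcal F_{c,j}$, and let $M$ be the number of them that err. We claim that
$$\text{every function of these }m\text{ votes errs with probability at least }\Pr[M>m/2].\tag{7}$$

A given vote vector with $i$ negative entries has likelihood $\Pr[M=i]/\binom mi$ under $y=+1$, and $\Pr[M=m-i]/\binom mi$ under $y=-1$. So majority is a Bayes rule, and (7) follows, provided that $\Pr[M=i]\ge\Pr[M=m-i]$ for all $i<m/2$.

To check this, write $p_a=\Pr[A'=a]$ and $H_a(i)=\binom ai\binom{j-a}{m-i}/\binom jm$. Since $H_{j-a}(i)=H_a(m-i)$,
$$\Pr[M=i]-\Pr[M=m-i]=\sum_{0\le a<j/2}(p_a-p_{j-a})\big(H_a(i)-H_a(m-i)\big).$$
The first factor is nonnegative, because $p_0=1/2\ge p_j$ and $p_1\ge\dots\ge p_{j-1}$. The second is nonnegative because, whenever $H_a(m-i)>0$,
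$$\frac{H_a(i)}{H_a(m-i)}=\prod_{s=i}^{m-i-1}\frac{j-a-s}{a-s}\ge1.$$
This proves (7).

**(a)** For $j\ge k$, each member of $\operatorname{Ens}_k\mathcal F_{c,j}$ is a function of $k$ distinct members of $\mathcal F_{c,j}$. By (7) with $m=k$,
$$V(\operatorname{Ens}_k\mathcal F_{c,j})\ge\frac1{2N}\sum_{a=1}^N\Pr[M>k/2\mid A=a].$$
Fix $s\in(0,1]$ and $\tau>0$, and take $a=\lceil sN\rceil$ and $j=\lceil\tau N\rceil$. As $N\to\infty$, the hypergeometric probability in the sum converges to $\Phi(s/\tau)$. By Fatou's lemma and (4),
$$\liminf_{N\to\infty}\frac1N\sum_{j=k}^{N^2}V(\operatorname{Ens}_k\mathcal F_{c,j})\ge\frac12\int_0^1\!\!\int_0^\infty\Phi(s/\tau)\,d\tau\,ds=\frac{C_k}4.$$
If a $\rho$-competitive generator existed for every $N$, then (6) would give $\rho wC_k\le1$.

**(b)** Replace $\mathcal F_{c,j}$ by the class $\mathcal G_{c,j}$ of all binary functions of $(f_{c,1},\dots,f_{c,j})$. These classes form $w$ chains and are closed under ensembling. By (7) with $m=j$, we have $V(\mathcal G_{c,j})\ge\Pr[A>j/2]$. Since $n\ge2N$, it follows that $\sum_jV(\mathcal G_{c,j})\ge2\,\mathbb EA-1$. Now (6) gives $\rho w(2\,\mathbb EA-1)\le\mathbb EA$. This fails for large $N$ when $\rho>1/(2w)$. ∎

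### A.3 Proof of Proposition 3

Let $v_j$ be the infimum in the statement. Let $P$ be the law of $\xi=(x,y,u_1,\dots,u_m)$, where $u_j$ is drawn from $g_j$ given $(x,y)$. A *selector* is a measurable map $\sigma$ from $\xi$ to distributions on $[m]$. It defines the generator $g_\sigma$ that outputs $u_J$ with $J\sim\sigma(\xi)$.

Selectors form a convex, weakly compact subset of $L^2(P;\mathbb R^m)$, and each map $\sigma\mapsto\operatorname{err}(f,g_\sigma)$ is linear and weakly continuous. By compactness, it suffices to satisfy any finite collection of the constraints
$$\operatorname{err}(f,g_\sigma)\ge v_j/C_k,\qquad f\in\mathcal F_j.$$
The attainable vectors of left-hand sides form a compact convex set in finite dimension. By the minimax theorem, it suffices to satisfy each weighted average of these constraints.

So let $\mu$ be a finitely supported distribution on pairs $(f,j)$ with $f\in\mathcal F_j$. Put $L(\xi)=\max_i\Pr_\mu[f(u_i)\ne y]$. The selector that picks the first maximizing index has $\mathbb E_\mu\operatorname{err}(f,g_\sigma)=\mathbb E_PL$.

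Arrange $\mu$ as $t\mapsto(f_t,j_t)$ with $j_t$ nondecreasing, and define $h_\tau\in\operatorname{Maj}_k\mathcal F_{j_\tau}$ as in A.1, independently of $\xi$. Given $\xi$, the argument for (5) shows that $h_\tau$ errs at $u_{j_\tau}$ with probability at most $\Phi(L/\tau)$. Hence $v_{j_\tau}\le\mathbb E_P\Phi(L/\tau)$. Integrating and using (4) gives $\mathbb E_\mu v_j\le C_k\,\mathbb E_PL$, as required. ∎

### A.4 Proof of Proposition 4

Write $T=T_{\operatorname{Ens}_k\mathcal F}$ and fix $\mu$ on $\mathcal F$. Arrange $\mu$ as a step function $t\mapsto f_t$ on $(0,1]$ with $R(f_t)$ nondecreasing. Draw $t_i$ uniformly from the block $(\frac{i-1}k,\frac ik]$, independently for $i\in[k]$. We call $f_{t_1},\dots,f_{t_k}$ the voters.

**The ensembles.** Condition on the voters. For a vote vector $\omega\in\mathcal Y^k$, let $p(\omega,y)$ be the probability under $\mathcal D_{\rm ref}$ that the votes are $\omega$ and the label is $y$. Let $y^*(\omega)$ maximize $p(\omega,\cdot)$.

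Put $M_y(\omega)=\#\{i:\omega_i\ne y\}$, and call $y$ *$j$-admissible* if $M_y(\omega)<j$. Draw $I$ uniformly from $[k]$, independently of the voters. Define $h_1,\dots,h_k\in\operatorname{Ens}_k\mathcal F$ as functions of $\omega$:

- For $j\le k/2$, a $j$-admissible label has a strict majority, so there is at most one. Let $h_j$ output it if it exists, and $y^*(\omega)$ otherwise.
- For $j>k/2$, let $h_j$ output $\omega_I$ if that label is $j$-admissible, and $y^*(\omega)$ otherwise.

**Clean error.** Any function $\phi$ of the votes has clean error
$$R(y^*)+\sum_\omega c(\omega,\phi(\omega)),\qquad c(\omega,y):=p(\omega,y^*(\omega))-p(\omega,y)\ge0.$$
This applies both to the $h_i$ and to the voters. For $y\ne y^*(\omega)$, the ensemble $h_i$ can output $y$ only if $i>M_y(\omega)$. Therefore
$$\#\{i\le j:h_i(\omega)=y\}\ \le\ (j-M_y(\omega))_+\ \le\ \#\{i\le j:\omega_i=y\}.$$
Multiply by $c(\omega,y)$, sum over $\omega$ and $y\ne y^*(\omega)$, and take expectations. With $\beta_i=\mathbb ER(h_i)$ and $\alpha_i=\mathbb ER(f_{t_i})$, we obtain
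$$S_j:=\sum_{i\le j}(\alpha_i-\beta_i)\ge0\qquad\text{for all }j\in[k].$$

Let $-\lambda_i$ be the right derivative of $T$ at $\alpha_i$, and set $\lambda_{k+1}=0$. The $\alpha_i$ are nondecreasing, so $\lambda_1\ge\dots\ge\lambda_k\ge0$. Convexity and summation by parts give
$$\sum_i\big(T(\beta_i)-T(\alpha_i)\big)\ge\sum_i\lambda_i(\alpha_i-\beta_i)=\sum_j(\lambda_j-\lambda_{j+1})S_j\ge0.$$
For $t$ in block $i+1$, we have $T(R(f_t))\le T(\alpha_i)$. On the first block, $T\le1$. Hence
$$\mathbb E_\mu T(R(f))\le\frac1k+\frac1k\sum_{j=1}^kT(\beta_j).\tag{8}$$

**Robust error.** Fix $(x,y)$ and put $L=L_\mu(x,y)$. At any $u\in B(x)$, the number $M$ of wrong voters is a sum of independent Bernoulli variables, with mean at most $kL$ and variance at most $k/4$. By Cantelli's inequality,
$$\Pr[M\ge z]\le G(z):=\frac{k/4}{k/4+(z-kL)_+^2}.$$
The function $G$ does not depend on $u$. It is nonincreasing, so
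$$\sum_{j=1}^kG(j)\le\int_0^\infty G(z)\,dz=kL+\frac{\pi\sqrt k}4.$$

For $j\le k/2$, the ensemble $h_j$ errs at $u$ only if $M\ge j$. For $j>k/2$, it errs only if $M\ge j$ or voter $I$ is wrong, and the latter has probability at most $L$. The law $\mu_j$ of $h_j$ thus satisfies
$$L_{\mu_j}(x,y)\le G(j)+L\,\mathbf 1\{j>k/2\}.$$
By (3), $T(\beta_j)\le\mathbb E_{\mathcal D}L_{\mu_j}$. Substituting in (8),
$$\mathbb E_\mu T(R(f))\le\frac32\,\mathbb E_{\mathcal D}L_\mu+\frac{\pi}{4\sqrt k}+\frac1k\le\frac32\Big(\mathbb E_{\mathcal D}L_\mu+\frac1{\sqrt k}\Big).$$
The last step uses $k\ge2$ and $\pi/4+1/\sqrt2<3/2$. Lemma 1 with $b(f)=\frac23T(R(f))-1/\sqrt k$ proves the first claim.

If $\mathcal F$ is closed under ensembling, then $T=T_{\mathcal F}$ for every $k$. Any limit point of the generators as $k\to\infty$ satisfies the second claim.

**Optimality.** Let $\mathcal X=\{\pm\frac14,\pm\frac34\}$ and $\epsilon=1$, and label each point by its sign. For $\delta\in(0,1)$, give each inner point mass $\delta/2$ and each outer point mass $(1-\delta)/2$. Let $\mathcal F$ contain all classifiers. Let $f_0$ be the sign function, and let $f_1$ differ from it at exactly the two inner points. Then $R(f_0)=0$ and $R(f_1)=\delta$.

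Only $f_0$ has zero clean error, and every point can reach the inner point of the opposite sign. Hence $T_{\mathcal F}(0)=1$. Sending every point to $\frac14$ shows that $T_{\mathcal F}(\delta)\ge1/2$.

At each point reachable from an outer point, at most one of $f_0$ and $f_1$ errs. Every generator therefore has
$$\operatorname{err}(f_0,g)+\operatorname{err}(f_1,g)\le1+\delta.$$
A guarantee $\rho\,T_{\mathcal F}(R(f))$ thus requires $\frac32\rho\le1+\delta$. Let $\delta\to0$. ∎

### A.5 Proof of Proposition 5

Any linear space of logits $s:\mathcal X\to\mathbb R$ is a linear class with fixed features, obtained by taking a basis as the features. We predict $+1$ when $s>0$, and $-1$ otherwise. Let $Q\ge2$ be a large integer.

**(a)** There is one target example $(x,+1)$. The neighbors of $x$ form disjoint blocks $U_1,\dots,U_m$ with $|U_i|=Q^i$. Let $\mathcal F_j$ consist of the logits that sum to zero on $U_i$ for every $i\ge j$. Each such classifier errs somewhere on $U_j$, so the uniform attack on $U_j$ gives $V(\mathcal F_j)\ge Q^{-j}$.

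Suppose a generator puts mass $q_i$ on $U_i$, and choose $j$ with $q_j\le1/m$. Some logit in $\mathcal F_j$ is positive everywhere except at one least likely point of each $U_i$ with $i\ge j$. Its error is at most
$$\sum_{i\ge j}q_iQ^{-i}\le\Big(\frac1m+\frac1Q\Big)V(\mathcal F_j).$$
Take $Q>1/\delta$.

**(b)** The vertex $x_0$ has label $-1$, weight $1$ and neighbors $u_1,\dots,u_m$. The isolated vertices $x_1,\dots,x_m$ have label $+1$ and weights $M_i=\exp(Q^{m+1-i})$. The distribution $\mathcal D$ is proportional to these weights, and we omit the normalization because it cancels in ratios.

Let $\mathcal F_j$ consist of all logits with $s(u_i)=s(x_i)$ for every $i\ge j$. These spaces are nested and are closed under arbitrary functions of their members. Sending $x_0$ to $u_j$ gives $\mathcal F_j$-entropy
$$\min_{0<p<1}\{-\ln p-M_j\ln(1-p)\}=\ln(1+M_j)+M_j\ln(1+1/M_j)\ge\ln M_j.$$

Suppose a generator sends $x_0$ to $u_i$ with probability $q_i$, and choose $j$ with $q_j\le1/m$. For each $i\ge j$, assign probability $1/(M_i+1)$ to the label $-1$ at both $u_i$ and $x_i$. At all other points the loss can be made arbitrarily small. The $\mathcal F_j$-entropy of this generator is therefore at most
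$$\sum_{i\ge j}\big(q_i\ln(M_i+1)+M_i\ln(1+1/M_i)\big)\le\sum_{i\ge j}(q_i\ln M_i+2)\le\Big(\frac1m+\frac{1+2m}Q\Big)\ln M_j.$$
Take $Q>(1+2m)/\delta$. ∎
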